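# Spot-Checking Games with Congestion: A Complexity Dichotomy for Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a spot-checking game, an inspector randomizes over *schedules*, i.e., sets of arcs to control, and the users of a toll network choose their routes. Without congestion, a linear program yields a Nash equilibrium. We study the case where non-atomic users face affine travel costs and each team can check only a limited number of them. We assume that the total cost of a controlled arc does not decrease with its load.

For every fixed family of schedules, we show that computing an $\varepsilon$-equilibrium, with $\varepsilon$ given in binary, is either polynomial or PPAD-complete. It is polynomial if there are at most two maximal schedules, or if the maximal schedules are, apart from common arcs, all the $\gamma$-subsets of one set of arcs. Every other family is PPAD-complete, already for one commodity in an acyclic network. Three schedules can thus suffice for hardness.

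The algorithm remains polynomial when the set of arcs and $\gamma$ are part of the input. The hard instances for a fixed family use exponentially large and small numbers. When the number of teams grows, we prove PPAD-completeness for constant $\varepsilon$ and bounded numbers.

**Keywords** Game Theory; Security Games; Inspection; Wardrop Equilibrium; Nash Equilibrium; PPAD; Dichotomy

## 1 Introduction

The truck toll on German motorways is enforced by mobile teams that check vehicles at random. To decide where these teams should work, Borndörfer, Buwaya, Sagnol and Swarat [4] introduced *spot-checking* (SC) games. They proved that an optimal Stackelberg strategy is NP-hard to find. A Nash equilibrium, on the other hand, is given by a linear program, because the game is equivalent to a zero-sum game. This holds for any polytope of inspection strategies, so depots, control areas and duty rules can be added freely. In their experiments, the Nash strategy earns almost the optimal profit.

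That model has no congestion. Its authors name two effects for future work: traffic raises the cost of an arc, and it changes the chance of being controlled there. The second effect arises because a team can stop only so many vehicles. Once it is fully occupied, each further evader makes the others safer. For which ways of organizing the controls can an equilibrium still be computed?

This article answers the question for every family of schedules. We take affine travel costs and teams of limited capacity, and we assume that a controlled arc never becomes cheaper as its load grows. The users' reaction to a given inspection strategy is then a convex problem. The zero-sum equivalence fails nevertheless; see Appendix B.

We show that an $\varepsilon$-equilibrium can be found in time polynomial in the input size and $\log(1/\varepsilon)$ if the teams are interchangeable and each controls one arc, or if there are at most two maximal schedules (Theorem 5.3). Our main result is that, up to arcs that are always or never controlled, *all other families are PPAD-complete* (Theorem 6.1). Examples are two teams with two arcs each, and one team with three control areas, one of which has two arcs. For a fixed family, the reduction needs exponentially large or small numbers. For many teams, hardness holds with constant accuracy and bounded data (Theorem 6.7).

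Schedules are a known source of hardness in security games [11]. Xu [17] showed that, in the classical model, computing an equilibrium is as hard as optimizing a linear function over the schedules. In our hard cases this optimization is trivial, so a different criterion is needed. Klimm and Warode [10] proved that Wardrop equilibria are PPAD-hard with commodity-specific affine costs. In Theorem 6.1 all users have the same origin, destination and costs. Correa et al. [6] study the Stackelberg problem for fare inspection without congestion. We know of no earlier complexity classification for congested SC games.

Our algorithm uses the threshold form of a defender's best response, as do Korzhyk, Conitzer and Parr [12] and Li, Conitzer and Korzhyk [13] for attackers who choose targets. The type-dependent penalties of [13], and the related open problem [5], are outside our model. Bisection over a parameter that makes a game convex comes from the work of Adsul et al. [1] on rank-one games. Our reduction starts from Mehta's two-dimensional fixed point problem [15]. It borrows the idea of simulating a circuit by a convex program with rapidly decreasing weights [9, 15]. Related simulations by electrical networks, with amplifiers, appear in [16]. The new ingredients are a network in which saturated teams act as inputs and unsaturated teams as outputs, and a characterization of the schedule families that provide two of each.

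## 2 Preliminaries and Notation

Let $G=(V,E)$ be a directed graph with $m$ arcs, possibly parallel. Let $\mathcal C=\{(s_k,d_k,x_k)\}$ be a list of commodities, with total demand $X=\sum_k x_k$. We denote by $F_k\neq\emptyset$ the set of unit $(s_k,d_k)$-flows with values in $[0,1]$, and we set $F(\mathcal C)=\sum_k x_kF_k$.

Consider continuous nondecreasing costs $c_e:[0,X]\to\mathbb R_+$. A flow $\mathbf p\in F(\mathcal C)$ is *$\xi$-Wardrop* for $\mathbf c$ if
$$\sum_e c_e(p_e)(p_e-p'_e)\le\xi\qquad\text{for all }\mathbf p'\in F(\mathcal C).$$
Equivalently, the users together pay at most $\xi$ more than their shortest path lengths. For $\xi=0$ we speak of a Wardrop flow, and such a flow always exists [3].

**Lemma 2.1.** *Let $\mathbf p$ be $\xi$-Wardrop for $\mathbf c$, and let $\mathbf p'$ be $\xi'$-Wardrop for $\mathbf c'$. If $|c_e-c'_e|\le\chi$ on $[0,X]$ for all $e$, then*
$$\sum_e\big(c_e(p_e)-c_e(p'_e)\big)(p_e-p'_e)\le\xi+\xi'+mX\chi .$$
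*Every term of the sum is nonnegative.*

*Proof.* The two defining inequalities add up to $\sum_e(c_e(p_e)-c'_e(p'_e))(p_e-p'_e)\le\xi+\xi'$. Replacing $c'_e$ by $c_e$ changes each term by at most $X\chi$. The last claim follows from monotonicity. $\square$

We use three known results. An operator $\Gamma$ is *monotone* if $(\Gamma(\mathbf z)-\Gamma(\mathbf z'))^T(\mathbf z-\mathbf z')\ge0$ for all $\mathbf z,\mathbf z'$.

**Fact 2.2** (ellipsoid method; see [14, 2]). *Let $Z$ be a nonempty polytope given by rational inequalities. Let $\Gamma$ be monotone on $Z$, computable in polynomial time, and with norm and Lipschitz constant at most $\Lambda$. One can find a rational $\mathbf z\in Z$ with $\max_{\mathbf z'\in Z}\Gamma(\mathbf z)^T(\mathbf z-\mathbf z')\le\xi$ in time polynomial in the input size, $\log\Lambda$ and $\log(1/\xi)$.*

In particular, $\xi$-Wardrop flows for such costs can be computed within this time.

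A *linear circuit* has rational constants and gates for addition, maximum, and multiplication by a rational constant.

**Fact 2.3** (Mehta [15, Theorem 14]). *Given a linear circuit for a map $\varphi:[0,1]^2\to[0,1]^2$ and $\varepsilon_0\in(0,1]$ in binary, it is PPAD-hard to find $\mathbf t$ with $\|\varphi(\mathbf t)-\mathbf t\|_\infty\le\varepsilon_0$.*

Mehta states this for exact fixed points, and the version above follows by the usual rounding. Fix the operand that each maximum gate selects at $\mathbf t$. Minimizing the residual over all points compatible with these selections is a linear program of polynomial size. Its value is at most $\varepsilon_0$, and hence zero for a suitable $\varepsilon_0=2^{-\mathrm{poly}}$.

In PURE-CIRCUIT, each node is the output of exactly one gate, and cycles are allowed. The nodes must be given values in $\{0,1,\bot\}$ subject to these rules:

- A NOR gate outputs $1$ if all its inputs are $0$, and $0$ if some input is $1$. It has two inputs, or one (a NOT gate).
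- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if it is in $\{0,1\}$.

**Fact 2.4** (Deligkas et al. [7, Corollary 2.3]). *PURE-CIRCUIT is PPAD-complete, even if each node is the input of exactly one gate.*

**Notation** We write $a^+=\max(a,0)$, and $a=b\pm c$ for $|a-b|\le c$. The incidence vector of a set $S$ is $\mathbf 1_S$, and $q(U)=\sum_{e\in U}q_e$. The norm $\|\cdot\|$ is Euclidean.

## 3 Congested Spot-Checking Games

A *congested SC game* consists of:

- a graph $G$ and commodities $\mathcal C$;
- a set $N\subseteq E$ of controllable arcs, and a nonempty family $\mathcal S\subseteq2^N$ of *schedules*;
- travel costs $w_e:[0,X]\to\mathbb R_+$, which include any fare;
- penalties $\sigma_e:[0,X]\to\mathbb R_+$, equal to zero outside $N$. Here $\sigma_e(p)$ is the expected fine of one user when $e$ is controlled and has load $p$.

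As in [4], paying and evading are represented by different arcs.

**Strategies and payoffs** The inspector randomizes over $\mathcal S$. Only the marginals matter, and they range over
$$\mathcal Q=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal S\}.$$
We set $q_e=0$ outside $N$. The users are non-atomic, and the cost of arc $e$ is
$$c_e^{\mathbf q}(p)=w_e(p)+q_e\sigma_e(p).$$
A control on $e$ collects the fines $r_e(p)=p\,\sigma_e(p)$, and the inspector maximizes $\sum_eq_er_e(p_e)$. The payoff in [4] also contains the fares and weights the fines by a factor $\alpha$. For $\alpha>0$, neither affects the inspector's best responses.

**Definition 3.1.** A pair $(\mathbf p,\mathbf q)\in F(\mathcal C)\times\mathcal Q$ is an *$\varepsilon$-equilibrium* if $\mathbf p$ is $\varepsilon$-Wardrop for $\mathbf c^{\mathbf q}$ and
$$\sum_e(q'_e-q_e)\,r_e(p_e)\le\varepsilon\qquad\text{for all }\mathbf q'\in\mathcal Q.\tag{1}$$

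**Cost functions** We consider the following assumptions.

- (A1) The functions $w_e$ and $r_e$ are nondecreasing.
- (A2) The functions $w_e+\sigma_e$ are nondecreasing.
- (A3) The functions $w_e,\sigma_e,r_e$ can be evaluated exactly at rational points in polynomial time. An integer $\Lambda\ge X$, given in binary, bounds their values and Lipschitz constants, and $\sigma_e\ge1/\Lambda$ for $e\in N$.

Under (A1) and (A2), each $c_e^{\mathbf q}$ is nondecreasing, since it is a convex combination of $w_e$ and $w_e+\sigma_e$.

We call the costs *standard* if
$$w_e(p)=a_e+b_ep\quad(e\in E),\qquad \sigma_e(p)=\min(\bar\sigma_e,\kappa_e/p)\quad(e\in N),$$
with rational data $a_e,b_e\ge0$ and $\bar\sigma_e,\kappa_e>0$, and with $b_e\ge\bar\sigma_e^2/\kappa_e$ on $N$. The value $\kappa_e=\infty$ is allowed. Then $r_e(p)=\min(\bar\sigma_ep,\kappa_e)$: a team checks a fixed share of the users until it is *saturated*. Standard costs satisfy (A1)–(A3). The choice $b_e=0$, $\kappa_e=\infty$ gives the model of [4].

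For a fixed family $\mathcal S$, the problem $\mathrm{NASH}(\mathcal S)$ is as follows. Given a game with schedules $\mathcal S$ and standard costs, and a rational $\varepsilon\in(0,1]$ in binary, find an $\varepsilon$-equilibrium.

**Definition 3.2.** The family $\mathcal S$ is a *pool* if there are disjoint sets $C,U\subseteq N$ and an integer $\gamma$ such that its inclusionwise maximal members are exactly the sets $C\cup T$ with $T\subseteq U$ and $|T|=\gamma$. It is *simple* if it is a pool or has at most two maximal members.

## 4 Schedule Families in Practical Situations

### 4.1 Interchangeable teams

In the basic model of [4], $\gamma$ teams control any $\gamma$ arcs. This family is a pool. One may also let several teams work on the same arc, with their penalties adding up. The strategy set is then
$$\mathcal Q_\gamma=\{\mathbf q\in\mathbb R_+^N:\ q(N)=\gamma\}.\tag{2}$$
For one team the two models coincide.

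### 4.2 Teams attached to depots

Suppose that one team controls $a$ or $a'$, and another controls $b$ or $b'$. The resulting four schedules do not form a simple family. More generally, if each team controls one arc from its own list, the sets that can be controlled form a transversal matroid. A matroid gives a simple family, in the sense of Definition 3.2, exactly when it is uniform after its loops and coloops are removed.

### 4.3 Control areas

In [4, Section 4.3], a team is sent to a control area and spends fixed fractions of its time on the arcs of that area. Consider one team, one time window and disjoint areas. The fractions can be absorbed into $\sigma_e$, and the schedules are the areas themselves. This family is simple exactly when there are at most two areas or every area is a single arc. For example, $\{\{a,a'\},\{b\},\{c\}\}$ is not simple.

## 5 Computation of Equilibria

### 5.1 Arbitrary strategy sets

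In this subsection, $\mathcal Q\subseteq[0,1]^N$ is any nonempty polytope given by rational inequalities. Let $Z=\prod_k(x_kF_k)\times\mathcal Q$. At a point of $Z$ with total flow $\mathbf p$, let $\Gamma$ have the block $(c_e^{\mathbf q}(p_e))_e$ for each commodity and the block $(-r_e(p_e))_e$ for the inspector. Then
$$\max_{\mathbf z'\in Z}\Gamma(\mathbf z)^T(\mathbf z-\mathbf z')\tag{3}$$
is the sum of the users' and the inspector's errors in Definition 3.1, both of which are nonnegative.

**Proposition 5.1.** *With standard costs, an exact equilibrium exists, and finding an $\varepsilon$-equilibrium is in PPAD.*

*Proof.* Let $\Pi(\mathbf z)$ be the projection of $\mathbf z-\Gamma(\mathbf z)$ onto $Z$. The optimality condition of the projection shows that (3) is at most
$$\|\Pi(\mathbf z)-\mathbf z\|\,\big(\|\Gamma(\mathbf z)\|+\operatorname{diam}Z\big).$$
Brouwer's theorem therefore gives existence. The map $\Pi$ is computable in polynomial time by convex quadratic programming, and it has a Lipschitz constant of polynomial bit length. For such maps, finding a point with a prescribed small residual is in PPAD [8]. $\square$

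Congestion in the travel costs alone causes no difficulty.

**Proposition 5.2.** *Assume (A1) and (A3), and let every $\sigma_e$ be constant. Then an $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* In $(\Gamma(\mathbf z)-\Gamma(\mathbf z'))^T(\mathbf z-\mathbf z')$, the terms $\sigma_e(q_e-q'_e)(p_e-p'_e)$ cancel. What remains is $\sum_e(w_e(p_e)-w_e(p'_e))(p_e-p'_e)\ge0$, so Fact 2.2 applies. $\square$

### 5.2 Simple families

With saturated teams the cancellation fails. For a pool, however, a best response is described by one threshold $\lambda$: control the arcs that yield more than $\lambda$. We build this rule into the users' costs and search for the threshold that employs all teams.

**Theorem 5.3.** *An $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\varepsilon)$ in each of the following cases:*

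1. *(A1)–(A3) hold and $\mathcal S$ is a pool, with $C,U,\gamma$ given in the input;*
2. *(A1) and (A3) hold and the strategy set is (2), with an integer $\gamma\ge1$ given in the input;*
3. *(A1)–(A3) hold and $\mathcal S$ has at most two maximal members, given in the input.*

*Proof.* Since $r_e\ge0$, in cases 1 and 3 it suffices to check (1) against maximal schedules.

*Case 1.* We may assume $0<\gamma<|U|$, as otherwise case 3 applies. Let $\mu=\varepsilon/(3m\Lambda^2)$. For $\lambda\in[-\Lambda,\Lambda]$ and $e\in U$, put
$$\hat q_e(p,\lambda)=\min\Big(1,\ \frac{(r_e(p)-\lambda)^+}{\mu\,\sigma_e(p)}\Big).\tag{4}$$
Set $\hat q_e=1$ on $C$ and $\hat q_e=0$ outside $C\cup U$. Define
$$\hat c_e^\lambda(p)=\mu p+w_e(p)+\hat q_e(p,\lambda)\sigma_e(p).$$
For $e\in U$ we have
$$\hat c^\lambda_e(p)-\mu p=\min\Big(w_e(p)+\sigma_e(p),\ w_e(p)+\frac{(r_e(p)-\lambda)^+}{\mu}\Big).$$
This is a minimum of two nondecreasing functions. So $\hat c_e^\lambda$ has slope at least $\mu$, and the same clearly holds on the other arcs.

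Fix $\xi\in(0,\mu]$, to be chosen below. For a given $\lambda$, compute a $\xi$-Wardrop flow $\mathbf p^\lambda$ for $\hat{\mathbf c}^\lambda$, and set $q_e^\lambda=\hat q_e(p_e^\lambda,\lambda)$. We have $q^{-\Lambda}(U)=|U|$ and $q^{\Lambda}(U)=0$. Bisection therefore finds $\lambda<\lambda'\le\lambda+\xi$ with
$$q^\lambda(U)\ge\gamma>q^{\lambda'}(U).$$
This takes $O(\log(\Lambda/\xi))$ steps and does not require $q^\lambda(U)$ to be monotone in $\lambda$.

Lemma 2.1 gives
$$\mu\|\mathbf p^\lambda-\mathbf p^{\lambda'}\|^2\le2\xi+mX\xi/\mu.$$
The function (4) has Lipschitz constant at most $3\Lambda^4/\mu$ in each variable. Hence a sufficiently small $\xi$ of polynomial bit length ensures $\|\mathbf q^\lambda-\mathbf q^{\lambda'}\|_\infty\le\mu$.

Let $\mathbf q$ be the convex combination of $\mathbf q^\lambda$ and $\mathbf q^{\lambda'}$ with $q(U)=\gamma$, and let $\mathbf p=\mathbf p^\lambda$. The polytope $\{\mathbf q\in[0,1]^U:q(U)=\gamma\}$ is integral, so $\mathbf q\in\mathcal Q$. We claim that $(\mathbf p,\mathbf q)$ is an $\varepsilon$-equilibrium.

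On each arc, $|c_e^{\mathbf q}(p_e)-\hat c_e^\lambda(p_e)|\le2\mu\Lambda$. The users' error is thus at most $\xi+2m\mu\Lambda^2\le\varepsilon$.

For the inspector, write $r_e$ for $r_e(p_e)$. On $U$, formula (4) shows that $q_e^\lambda>0$ implies $r_e>\lambda$, and that $q_e^\lambda<1$ implies $r_e<\lambda+\mu\Lambda$. So $(q'_e-q_e^\lambda)(r_e-\lambda)\le\mu\Lambda$ for every $q'_e\in[0,1]$. If $\mathbf q'$ is a maximal schedule, then $q'(U)=q(U)$, and
$$\sum_e(q'_e-q_e)r_e=\sum_{e\in U}(q'_e-q_e)(r_e-\lambda)\le m\mu\Lambda+2m\mu\Lambda\le\varepsilon .$$

*Case 2.* Take $U=N$, drop the minimum with $1$ in (4), and divide $\mu$ by $(\gamma+1)^2$. Now (A1) alone makes $\hat c_e^\lambda(p)-\mu p$ nondecreasing. Since $q_e^{-\Lambda}\ge1/\mu\ge\gamma$, the bisection and the users' estimate work as before.

At the end $q_e^\lambda\le q_e+\mu\le\gamma+1$, and so $r_e-\lambda\le(\gamma+1)\mu\Lambda$ on $N$. Also $q_e^\lambda(r_e-\lambda)\ge0$. The inspector's error is therefore at most $\gamma(\gamma+1)\mu\Lambda+2m\mu\Lambda\le\varepsilon$.

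*Case 3.* Let $S,T$ be the maximal schedules, possibly equal, and take $\mu$ as in case 1. For $\lambda\in[0,1]$, let $\mathbf q^\lambda=\lambda\mathbf 1_S+(1-\lambda)\mathbf 1_T$. Compute a $\xi$-Wardrop flow $\mathbf p^\lambda$ for the costs $\mu p+c_e^{\mathbf q^\lambda}(p)$. The users' error in the original game is at most $\xi+m\mu\Lambda^2\le\varepsilon$. Set
$$D(\lambda)=\sum_{e\in S}r_e(p^\lambda_e)-\sum_{e\in T}r_e(p^\lambda_e).$$
If $D(0)\le0$ or $D(1)\ge0$, the inspector plays a best response at that endpoint. Otherwise bisection gives $\lambda<\lambda'\le\lambda+\xi$ with $D(\lambda)>0\ge D(\lambda')$. Lemma 2.1 yields $\mu\|\mathbf p^\lambda-\mathbf p^{\lambda'}\|^2\le2\xi+mX\Lambda\xi$. A small $\xi$ of polynomial bit length then ensures $D(\lambda)\le\varepsilon$, which implies (1). $\square$

**Remark 5.4.** Case 2 does not need (A2). It thus covers a single team even when safety in numbers makes crowded arcs cheaper. Moreover, the proof never uses the identity $r_e(p)=p\sigma_e(p)$. It applies to any nonnegative rewards $r_e$ satisfying (A1) and (A3), for instance when the inspector values a detection differently from the fine.

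## 6 The Dichotomy for Congested SC Games

We now show that the simple families are the only tractable ones, unless all problems in PPAD can be solved in polynomial time.

**Theorem 6.1** (Dichotomy). *Let $\mathcal S$ be any fixed family of schedules. If $\mathcal S$ is simple, then $\mathrm{NASH}(\mathcal S)$ can be solved in polynomial time. Otherwise it is PPAD-complete, even for acyclic networks with a single commodity.*

By Proposition 5.1 and Theorem 5.3, only the hardness remains to be proved. We first find a suitable two-dimensional face of $\mathcal Q$. We then build a network that poses a fixed point problem on this face.

### 6.1 Every other family has a wide face

A face of $\mathcal Q\subseteq\mathbb R^N$ is *upper* if it is the set of maximizers of $\boldsymbol\rho^T\mathbf q$ for a strictly positive $\boldsymbol\rho$. We say that $\boldsymbol\rho$ *exposes* the face. Since $\mathcal Q$ is rational, $\boldsymbol\rho$ can be taken integral. A small perturbation of $\boldsymbol\rho$ shows that every nonempty face of an upper face is upper.

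We call a face *wide* if it is upper, has dimension two, and at least four coordinates are nonconstant on it.

**Proposition 6.2.** *If $\mathcal S$ is not simple, then $\mathcal Q$ has a wide face.*

*Proof.* Deleting the non-maximal schedules does not change the upper faces. So assume that $\mathcal S$ has at least three members, none contained in another, and that no face is wide. We show that $\mathcal S$ is a pool.

*Step 1: any three schedules $S,T,R$ have equal weight for some $\boldsymbol\rho>0$.* Otherwise, Stiemke's theorem of the alternative gives $a+b+c=0$ such that $a\mathbf 1_S+b\mathbf 1_T+c\mathbf 1_R$ is nonnegative and nonzero. If only one coefficient is positive, say $a$, then a schedule with a negative coefficient is contained in $S$. If two are positive, say $a$ and $b$, then $R\subseteq S\cap T$. Both are impossible.

*Step 2: the ends $S,T$ of an upper edge differ by the exchange of one arc.* Take a third schedule $R$. Move $\boldsymbol\rho$ along a segment from a positive vector exposing the edge to the vector of Step 1. The weights of $S$ and $T$ stay equal. When another schedule first ties with them, the exposed face contains the edge and has dimension at least two. Hence the edge lies in an upper face of dimension two.

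This face is not wide, so at most three coordinates vary on it. On these coordinates, its vertices form at least three pairwise incomparable sets. They must be the three singletons or the three pairs of a three-element set. In both cases any two differ by one exchange.

*Step 3: all nonempty faces are upper.* The graph of a polytope is connected. By Step 2, all schedules in the face exposed by $\boldsymbol\rho>0$ therefore have the same size. This size is a locally constant function of $\boldsymbol\rho$, because nearby vectors expose subfaces. So it is constant on the positive orthant.

Each schedule $S$ is exposed by the weights $1$ on $S$ and $1/(|N|+1)$ elsewhere. Thus all schedules have the same size. Any exposing vector can now be made positive by adding a multiple of the all-ones vector.

*Step 4: all exchanges are allowed.* Let $C$ be the set of arcs in every schedule, and $U$ the set of arcs in some but not all schedules. Take $S\in\mathcal S$, $i\in S\cap U$ and $j\in U\setminus S$, and suppose that $S-i+j\notin\mathcal S$.

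The edge directions at $S$ generate a cone containing $\mathcal Q-\mathbf 1_S$. So some edge at $S$ changes coordinate $i$, and some edge changes coordinate $j$. By Steps 2 and 3, there are schedules $S-i+j'$ and $S-i'+j$. Our supposition gives $j'\ne j$ and $i'\ne i$.

Consider the face on which all coordinates other than $i,i',j,j'$ agree with $\mathbf 1_S$. Each of its schedules contains exactly two of these four arcs. As $S-i+j$ is missing, $q_{i'}+q_j\le1$ is valid on this face. The subface where equality holds also satisfies $q_i+q_{j'}=1$, so it has dimension at most two. It contains $S$, $S-i+j'$ and $S-i'+j$. It is therefore wide, a contradiction.

Hence $\mathcal S$ is closed under all exchanges within $U$, which makes it a pool. $\square$

**Lemma 6.3.** *For every wide face $\Phi$, there are four distinct arcs $e_1,e_2,f_1,f_2$ such that both maps*
$$\mathbf t(\mathbf q)=(q_{e_1},q_{e_2}),\qquad\mathbf z(\mathbf q)=(q_{f_1},q_{f_2})$$
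*are injective on $\Phi$.*

*Proof.* Restrict the coordinates to the plane of directions of $\Phi$. This gives linear forms $\ell_e$ that span the dual plane, and at least four of them are nonzero. They satisfy $\sum_e\rho_e\ell_e=0$, where $\boldsymbol\rho>0$ exposes $\Phi$.

If no two nonzero forms are proportional, any four will do. Otherwise choose distinct $e_1,f_1$ whose forms are nonzero and span the same line. Some form lies outside this line. The relation $\sum_e\rho_e\ell_e=0$ shows that it cannot be the only one. Take two such forms as $\ell_{e_2}$ and $\ell_{f_2}$. $\square$

### 6.2 Wardrop flows evaluate circuits

An *averaging circuit* has the four inputs $t_1,t_2,0,1$. Each gate computes $\min(y,y')$ or $\theta y+(1-\theta)y'$ from two earlier values, where $\theta\in(0,1)$ is rational. For $\mathbf t\in[0,1]^2$, the value $y_v(\mathbf t)$ of every node $v$ lies in $[0,1]$. The circuit has designated nodes $o_j^+,o_j^-$, and its outputs are
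$$\Delta_j(\mathbf t)=y_{o_j^+}(\mathbf t)-y_{o_j^-}(\mathbf t),\qquad j=1,2.$$
The next lemma is a scaled form of the familiar representation of a piecewise linear function as a difference of concave functions.

**Lemma 6.4.** *Given a linear circuit for $\mathbf h:[0,1]^2\to\mathbb R^2$, one can compute in polynomial time an averaging circuit and an integer $K\ge1$ with $\mathbf h=K\boldsymbol\Delta$.*

*Proof.* We represent each value as $K(a-b)$, where $a,b$ are nodes and $K$ is a power of two. For $t_1$, $t_2$, $0$ and $1$, take $K=1$ and $b=0$.

Averaging both $a$ and $b$ with $0$ multiplies $a-b$ by any rational in $(0,1)$. Swapping them changes the sign. We can thus multiply by rational constants, and we can give two operands the same $K$. The sum and the minimum of $K(a-b)$ and $K(a'-b')$ are
$$2K\Big(\frac{a+a'}2-\frac{b+b'}2\Big)\quad\text{and}\quad 2K\Big(\min\Big(\frac{a+b'}2,\frac{a'+b}2\Big)-\frac{b+b'}2\Big).$$
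A maximum is obtained by changing signs. Each original gate needs $O(1)$ new gates and raises the largest $\log_2K$ by at most its encoding length plus one. Finally, give both outputs the same $K$. $\square$

The key observation is that capacity limits separate the two roles of a control. On a saturated arc, $q_e$ acts on the users as a toll, while the revenue does not depend on the load. Such an arc can serve as an input. On an unsaturated arc with a tiny penalty and heavy traffic, $q_e$ hardly affects the users, while the revenue follows the load. Such an arc can serve as an output.

**Lemma 6.5.** *Let $\boldsymbol\rho\in\mathbb Z_{>0}^N$, and let $e_1,e_2,f_1,f_2\in N$ be distinct. Given an averaging circuit and a rational $\tau\in(0,\frac12]$, one can construct in polynomial time a rational $\eta\in(0,\frac14]$ and an acyclic single-commodity network, with standard costs and controllable arcs $N$, such that the following holds. For every $\mathbf q\in[0,1]^N$ and every Wardrop flow $\mathbf p$ for $\mathbf c^{\mathbf q}$,*
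$$r_e(p_e)=\rho_e\qquad(e\in N\setminus\{f_1,f_2\}),$$
$$r_{f_j}(p_{f_j})=\rho_{f_j}+\eta\,\Delta_j(q_{e_1},q_{e_2})\pm\eta\tau\qquad(j=1,2).$$

The construction and its analysis are in Appendix A.

### 6.3 Computing a Nash equilibrium is PPAD-hard

*Proof of Theorem 6.1.* Let $\mathcal S$ be a family that is not simple. Fix a wide face $\Phi$, a positive integral vector $\boldsymbol\rho$ exposing it, and four arcs as in Lemma 6.3. There is an invertible rational $2\times2$ matrix $A$ with
$$\mathbf z(\mathbf q)-\mathbf z(\mathbf q')=A\big(\mathbf t(\mathbf q)-\mathbf t(\mathbf q')\big)\qquad(\mathbf q,\mathbf q'\in\Phi).\tag{5}$$
The polygon $\mathbf t(\Phi)$ has nonempty interior. So it contains the image of $[0,1]^2$ under a map $\iota(\mathbf u)=\mathbf t^0+\mathbf u/\ell$, with $\mathbf t^0$ rational and $\ell$ a positive integer. All these objects depend only on $\mathcal S$.

*The instance.* Let $(\varphi,\varepsilon_0)$ be as in Fact 2.3, and let $\operatorname{clip}$ truncate both coordinates to $[0,1]$. The map
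$$\psi=\iota\circ\varphi\circ\operatorname{clip}\circ\,\iota^{-1}$$
has a linear circuit and takes its values in $\mathbf t(\Phi)$. Put $\varepsilon_1=\varepsilon_0/\ell$. Truncation is nonexpansive and fixes the values of $\varphi$. Hence, if $\|\psi(\mathbf t)-\mathbf t\|\le\varepsilon_1$, then $\operatorname{clip}(\iota^{-1}(\mathbf t))$ solves the given instance.

Apply Lemma 6.4 to obtain
$$K\boldsymbol\Delta(\mathbf t)=A^{-T}\big(\psi(\mathbf t)-\mathbf t\big).\tag{6}$$
Then apply Lemma 6.5 with $\tau=\varepsilon_1^2/(4K)$. Choose $\varepsilon$ of polynomial bit length with $\varepsilon+2|N|\sqrt\varepsilon\le2\eta\tau$. Let $(\mathbf p,\mathbf q)$ be an $\varepsilon$-equilibrium of this game, and write $\mathbf t=\mathbf t(\mathbf q)$. We show that $\|\psi(\mathbf t)-\mathbf t\|\le\varepsilon_1$.

*Passing to an exact flow.* Let $\hat{\mathbf p}$ be a Wardrop flow for $\mathbf c^{\mathbf q}$. By Lemma 2.1, $|p_e-\hat p_e|\le\sqrt\varepsilon$ on each arc whose cost has slope at least one. In the network of Appendix A, this includes all arcs of $N\setminus\{f_1,f_2\}$. It also includes the two arcs entering the tail of $f_j$, whose loads add up to that of $f_j$. There $r_e$ is $2$-Lipschitz for all $e$, and $r_{f_j}$ is $1$-Lipschitz. So $|r_e(p_e)-r_e(\hat p_e)|\le2\sqrt\varepsilon$ on $N$, and (1) gives
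$$\sum_e(q'_e-q_e)r_e(\hat p_e)\le2\eta\tau\qquad(\mathbf q'\in\mathcal Q).\tag{7}$$

*A deviation of the inspector.* Let $\mathbf q'\in\Phi$ satisfy $\mathbf t(\mathbf q')=\psi(\mathbf t)$. Write $\mathbf q$ as a mixture of schedules, and let $\omega$ be the total weight of those outside $\Phi$. Moving this weight to a vertex of $\Phi$ gives a point $\bar{\mathbf q}\in\Phi$ with $\|\mathbf q-\bar{\mathbf q}\|_\infty\le\omega$. Since $\boldsymbol\rho$ is integral, $\boldsymbol\rho^T(\mathbf q'-\mathbf q)\ge\omega$.

The entries of $\boldsymbol\Delta(\mathbf t)$ and of $\psi(\mathbf t)-\mathbf t$ lie in $[-1,1]$. By (5) and (6),
$$\begin{aligned}\boldsymbol\Delta(\mathbf t)^T\big(\mathbf z(\mathbf q')-\mathbf z(\mathbf q)\big)&\ge\frac1K\big(\psi(\mathbf t)-\mathbf t\big)^T\big(\psi(\mathbf t)-\mathbf t(\bar{\mathbf q})\big)-2\omega\\&\ge\frac1K\|\psi(\mathbf t)-\mathbf t\|^2-4\omega .\end{aligned}$$
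By Lemma 6.5, the left side of (7) is therefore at least
$$(1-4\eta)\,\omega+\frac\eta K\|\psi(\mathbf t)-\mathbf t\|^2-2\eta\tau .$$
As $\eta\le\frac14$, we conclude that $\|\psi(\mathbf t)-\mathbf t\|^2\le4K\tau=\varepsilon_1^2$. $\square$

**Remark 6.6.** For a fixed family, an $\varepsilon$-equilibrium can be found in time polynomial in the input size and $\Lambda/\varepsilon$. Add a small term $\mu p$ to every travel cost, and test all points of a grid on the mixed strategies. By Lemma 2.1, an inverse polynomial mesh suffices for the point nearest to an equilibrium of the perturbed game to succeed. This explains why the reduction uses numbers of exponential magnitude.

### 6.4 Many teams and constant accuracy

Large numbers are not needed when the number of teams grows.

**Theorem 6.7.** *Suppose that $N$ is partitioned into pairs and that a schedule picks one arc from each pair. With the pairs given in the input, finding a $10^{-7}$-equilibrium for standard costs is PPAD-complete. This holds even if all numbers come from a fixed finite set and all commodities have the same destination and at most two routes.*

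*Proof.* Membership follows from Proposition 5.1. For hardness, consider a system of nodes $v$, each with a set $I_v$ of one or two predecessors and a threshold $\theta_v\in\{\frac13,\frac12,\frac23\}$. Each node precedes at most two nodes. We seek values $t_v\in[0,1]$ with
$$\sum_{u\in I_v}t_u\ge\theta_v+0.1\ \Rightarrow\ t_v\le0.1,\qquad\sum_{u\in I_v}t_u\le\theta_v-0.1\ \Rightarrow\ t_v\ge0.9.\tag{8}$$

This problem is PPAD-hard by Fact 2.4. Read $t_v\le0.1$ as $0$, $t_v\ge0.9$ as $1$, and all other values as $\bot$. The threshold $\frac12$ gives NOR and NOT. For PURIFY, pass the input to two nodes with thresholds $\frac13$ and $\frac23$, and negate both results. A pure input is copied, and any input is at distance at least $\frac16$ from one of the two thresholds.

Let $\delta=10^{-4}$ and $\varepsilon=10^{-7}$. For each $v$, create a pair of arcs $A_v,B_v$ from two new vertices to the destination $d$, with
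$$w_{A_v}(p)=4\delta p,\quad\sigma_{A_v}(p)=\min\Big(2,\frac1{\delta p}\Big),\qquad w_{B_v}=4,\quad\sigma_{B_v}=\delta .$$
A demand $1/\delta$ starts at the tail of $A_v$, and a demand $1/\delta^2-2|I_v|-\theta_v$ at the tail of $B_v$. For each $u\in I_v$, a demand $4$ starts at a new vertex. This vertex has arcs of cost $p/2$ to the tails of $A_u$ and $B_v$. All costs are standard.

Take an $\varepsilon$-equilibrium and put $t_v=q_{A_v}$. The errors in Definition 3.1 are sums of nonnegative errors of single commodities and of single pairs. Each of these is thus at most $\varepsilon$.

The load of $A_u$ lies in $[1/\delta,\,1/\delta+8]$. Its revenue is therefore $1/\delta$, and $c_{A_u}-c_{B_v}=t_u\pm32\delta$. Let $y$ be the flow that the commodity of $(u,v)$ sends through $B_v$, and put $y^*=2+c_{A_u}-c_{B_v}\in[1.9,3.1]$. The route through $B_v$ costs $y-y^*$ more than the other. The error of this commodity is $y(y-y^*)$ if $y\ge y^*$, and $(4-y)(y^*-y)$ otherwise. Hence $y=y^*\pm2\varepsilon$.

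Summing over $u\in I_v$ and using $64\delta+4\varepsilon<0.01$, we obtain
$$r_{B_v}-r_{A_v}=\delta\Big(\sum_{u\in I_v}t_u-\theta_v\Big)\pm0.01\,\delta .$$
Under either premise of (8), the two revenues differ by at least $0.09\,\delta$. The worse arc is then controlled with probability at most $\varepsilon/(0.09\,\delta)<0.1$. This proves (8). $\square$

## 7 Conclusion and Perspectives

We have classified all fixed schedule families by the complexity of approximate Nash equilibria in congested SC games with standard costs. Travel delays alone keep the problem convex. When teams also have limited capacity, pools and families with at most two maximal schedules remain tractable, and all others become PPAD-complete. The obstruction is a single two-dimensional face of the inspector's polytope.

Several questions remain. Our classification allows arbitrary networks, and it would be useful to know whether planar or series-parallel networks admit more tractable families. We have not classified strategy polytopes with fractional vertices, nor pools of several teams on distinct arcs when (A2) fails. Finally, this article treats only Nash equilibria. We leave open the approximability of Stackelberg strategies and the price of spite under congestion.

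## A A network that evaluates an averaging circuit

We store the value of each circuit node in its equilibrium distance from the origin. Later gates carry much less flow than earlier ones, so they barely disturb their operands.

*Proof of Lemma 6.5.* Number the gates $1,\dots,n$ in topological order. Let $N'=N\setminus\{f_1,f_2\}$ and
$$\nu=2n+10,\qquad\delta=\frac{\tau}{3(n+7)\nu},\qquad\zeta=\delta^{n+2},\qquad\eta=\frac{\delta^{n+2}}2 .$$
Note that $(n+7)\nu\delta\le\frac16$.

**Vertices** Besides the origin $s$ and the destination $d$, there are the following *inner* vertices:

- a vertex $v_e$ for each $e\in N'$, and two vertices $v^0,v^1$, all of index $0$;
- a vertex of index $i$ for each gate $i$;
- vertices $a_1,b_1,a_2,b_2$ of index $n+1$.

The inputs $t_1,t_2,0,1$ are identified with $v_{e_1},v_{e_2},v^0,v^1$. Define offsets $L_{v_e}=5\rho_e$ and $L_{v^0}=L_{v^1}=0$. For a vertex $v$ of index $i\ge1$, let $L_v=5\max_e\rho_e+2i$.

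**Arcs** We use the following types of arcs, where $M$ is fixed below.

| Arc | $w(p)$ | $\sigma(p)$ |
|---|---|---|
| input arc $e=(s,v_e)$, $e\in N'$ | $M+5p$ | $\min(2,\rho_e/p)$ |
| input arc $(s,v^c)$, $c\in\{0,1\}$ | $M+c$ | $0$ |
| wire $(u,v)$ with parameters $(g,J)$ | $L_v-L_u-J+p/g$ | $0$ |
| $f_j=(a_j,b_j)$ | $0$ | $\delta$ |
| feed $(s,v)$ or drain $(v,d)$ of size $I$ | $Mp/I$ | $0$ |
| bypass $(s,d)$ | $2M$ | $0$ |

Wires, feeds and drains are placed as follows.

- Each $v_e$ has a drain of size $\rho_e$.
- A minimum gate $i$ has a wire from each operand, with parameters $(\delta^i,0)$.
- An averaging gate $i$ with weight $\theta$ has wires from its two operands, with parameters $(\theta\delta^i,2)$ and $((1-\theta)\delta^i,2)$. It has a drain of size $2\delta^i$.
- For $j=1,2$ there are wires $(o_j^-,a_j)$ and $(o_j^+,b_j)$, with parameters $(\delta^{n+1},2)$. The vertex $a_j$ has a feed of size $P_j=\rho_{f_j}/\delta-2\delta^{n+1}$. The vertex $b_j$ has a drain of size $P_j+4\delta^{n+1}$.

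The demand $X$ is one plus twice the total size of the drains. Let $W$ be $5X+2$ plus the sum of the costs of all wires at load $X$. Neither number depends on $M$, and we set $M=XW/\zeta$.

Every wire increases the index. So the network is acyclic, and $L_v-L_u-J\ge0$ on every wire. The costs are standard, and $c_e^{\mathbf q}$ has slope at least $5-4/\rho_e\ge1$ for $e\in N'$. The two arcs entering $a_j$ have slopes $M/P_j\ge1$ and $\delta^{-n-1}\ge1$. All numbers have polynomial bit length.

Fix $\mathbf q$ and a Wardrop flow. Let $\pi_v$ be the distance from $s$ to $v$ under the resulting costs. Every arc $(u,v)$ with positive flow has cost $\pi_v-\pi_u$. Hence an arc with cost function $a+p/g$ carries exactly $g(\pi_v-\pi_u-a)^+$. With $Y_v=\pi_v-M-L_v$, a wire carries
$$g\,(Y_v-Y_u+J)^+.\tag{9}$$

**Step 1: every feed or drain of size $I$ carries $I\pm\zeta$.** The bypass gives $\pi_d\le2M$, so a drain carries at most twice its size. By the choice of $X$ the bypass is used, and $\pi_d=2M$.

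Every inner vertex can be reached by one input arc followed by wires, so $\pi_v\le M+W$. A vertex of index at most $n$ can be reached only through an input arc, so it has $\pi_v\ge M$.

Suppose that $\pi_{b_j}<M$. Then the drain of $b_j$ carries more than $P_j$, and the wire into $b_j$ is empty. So $f_j$ carries more than $P_j$, and $\pi_{a_j}\le\pi_{b_j}<M$. But then the wire into $a_j$ is empty and its feed carries less than $P_j$, a contradiction. Thus $\pi_{b_j}\ge M$ and $\pi_{a_j}\ge\pi_{b_j}-\delta\ge M-1$.

We have shown that $\pi_v=M\pm W$ for all inner vertices. A feed carries $I\pi_v/M$, and a drain carries $I(2M-\pi_v)/M$. Both equal $I\pm\zeta$, because $I\le X$. In particular, $f_j$ has positive flow, so
$$Y_{b_j}=Y_{a_j}+\delta q_{f_j}.\tag{10}$$

**Step 2: later gates draw little flow.** Let $0\le i\le n$. Apply flow conservation to the set of inner vertices of index greater than $i$. The wires entering this set carry the flow on its drains minus the flow on the two feeds. By Step 1, this is at most
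$$2n\delta^{i+1}+8\delta^{n+1}+(n+4)\zeta\le(2n+9)\delta^{i+1}.$$
Every wire leaving a vertex of index $i$ enters this set. Consequently, the inflow of a vertex of index $i$ is
$$I\pm\nu\delta^{i+1},\tag{11}$$
where $I$ is the size of its drain, or zero if it has none.

**Step 3: the distances follow the circuit.** Let $y_v$ be the value of node $v$ on the input $(q_{e_1},q_{e_2})$. We prove by induction that every circuit node of index $i\le n$ satisfies
$$Y_v=y_v\pm(i+7)\nu\delta.\tag{12}$$

For $v^0$ and $v^1$ there is no error. For $e\in N'$, (11) gives $p_e=\rho_e\pm\nu\delta$, so $p_e\ge\rho_e/2$. Thus $e$ is saturated and $r_e(p_e)=\rho_e$, which is the first claim of the lemma. Moreover,
$$Y_{v_e}=5(p_e-\rho_e)+q_e\rho_e/p_e=q_e\pm7\nu\delta .$$

Let $v$ be a minimum gate of index $i$, with operands $u,u'$. A shortest path to $v$ ends with one of its wires, so $Y_v\ge\min(Y_u,Y_{u'})$. By (11), each of these wires carries at most $\nu\delta^{i+1}$. Then (9) gives $Y_v\le\min(Y_u,Y_{u'})+\nu\delta$, and (12) follows.

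Let $v$ be an averaging gate. By (9) and (11),
$$\theta\,(Y_v-Y_u+2)^++(1-\theta)\,(Y_v-Y_{u'}+2)^+=2\pm\nu\delta .$$
The larger of the two brackets is at least $2-\nu\delta>\frac43$. By induction, they differ by at most $1+\frac13$. So both are positive, and $Y_v=\theta Y_u+(1-\theta)Y_{u'}\pm\nu\delta$. This completes the induction.

**Step 4: the outputs.** Fix $j$, and put
$$B^-=Y_{a_j}-Y_{o_j^-}+2,\qquad B^+=Y_{b_j}-Y_{o_j^+}+2,\qquad D=Y_{o_j^+}-Y_{o_j^-}.$$
By Step 1, (9) and flow conservation on $\{a_j,b_j\}$, the positive parts of $B^-$ and $B^+$ add up to $4\pm2\delta$. By (10), $B^--B^+=D-\delta q_{f_j}$, and $|D|\le\frac43$ by (12). As before, both quantities are therefore positive, and
$$B^-=2+\tfrac12D\pm\tfrac32\delta .$$
The load of $f_j$ is the inflow of $a_j$, that is,
$$p_{f_j}=P_j+\delta^{n+1}B^-\pm\zeta=\frac{\rho_{f_j}}\delta+\frac{\delta^{n+1}}2\,(D\pm5\delta).$$
Multiplying by $\sigma_{f_j}=\delta$ and using (12), we obtain
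$$r_{f_j}(p_{f_j})=\rho_{f_j}+\eta\,\Delta_j(q_{e_1},q_{e_2})\pm\eta\big(2(n+7)\nu+5\big)\delta .$$
The error is at most $3(n+7)\nu\delta\,\eta=\eta\tau$. $\square$

## B An instance with a nonconvex set of equilibria

Take three vertices $s,v,d$, two controllable arcs $A=(s,v)$ and $B=(v,d)$, and an arc $(s,d)$ of constant cost $7.5$. One team controls either $A$ or $B$. The costs are standard:
$$w_A(p)=2p,\quad\sigma_A(p)=\min(4,8/p),\qquad w_B=0,\quad\sigma_B=1 .$$
The commodities are $(s,v,2)$, $(v,d,7.5)$ and $(s,d,1)$.

Let $y$ be the flow of the last commodity through $v$. Then $r_A=8$ and $r_B=7.5+y$, and the route through $v$ costs
$$2(2+y)+\frac{8q_A}{2+y}+1-q_A .$$

- At $(y,q_A)=(0,1)$, this cost is $8>7.5$ and $r_A>r_B$. This is an equilibrium.
- At $(y,q_A)=(1,0)$, it is $7<7.5$ and $r_B>r_A$. This is also an equilibrium.
- At the midpoint, it is $7.1$, although half of the commodity pays $7.5$. This is not an equilibrium.

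The equilibria of a convex-concave zero-sum game form a convex set, and so do the solutions of a continuous monotone variational inequality. No such problem on the same strategy sets can therefore have the equilibria of this game.
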